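# Beating the Per-Episode Optimum in Non-stationary CMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-stationary constrained Markov decision process (CMDP), the dynamic-regret benchmark satisfies the constraint in every episode, while the learner need only satisfy it in total. We ask whether a learner that knows neither the model nor the future can profit from this difference without giving up its worst-case guarantees. We show that it can when the variation budget $B$ is spread evenly over the $K$ episodes. Our algorithm has zero constraint violation and regret $\tilde O(B^{1/3}K^{2/3})$ on every such instance. Whenever the optimal Lagrange multiplier moves by a chosen amount $\Delta$ through non-degenerate episodes, it also gains $\Omega(\Delta^2K/B)$. Its regret can therefore be negative and linear in $K$. A lower bound of the same order holds on each non-degenerate instance whose multiplier moves monotonically within a factor of two. We also show that the gain disappears if the environment may jump, and that no learner can keep it linear without a known bound on $B$.

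## 1 INTRODUCTION

Safe reinforcement learning is often modeled by a CMDP, in which an agent maximizes reward while keeping a utility above a threshold. When rewards, utilities and transitions drift, performance is measured by dynamic regret and cumulative constraint violation. Wei et al. (2023) gave model-free algorithms for this setting with sublinear regret and zero violation.

These two measures treat the learner and the benchmark differently. The benchmark knows every model, but it cannot move utility between episodes. The learner may collect extra utility when it is cheap and use it when it is expensive. This freedom looks useless without forecasts, since utility saved today may be worthless tomorrow. We ask:

> Can a learner beat the per-episode optimum by $\Omega(K)$, while keeping sublinear regret and zero violation on every instance?

The answer is yes, and it is governed by the motion of the optimal Lagrange multiplier. Our contributions are the following.

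- **Negative regret.** We give a master algorithm that only adjusts the threshold passed to a base learner. It profits from movements of the multiplier without predicting them (Theorem 1). With Q-learning inside, it is model-free. One version never borrows utility, so its violation is zero at all times after a short initial period.
- **Lower bounds on individual instances.** We bound the gain of every learner that has a worst-case guarantee, including learners tailored to the instance (Theorem 2). The same argument shows why a limit on the speed of drift and a non-degeneracy condition are needed.
- **A dichotomy.** Consider a fixed Lipschitz environment with a binding constraint and finitely many degenerate times. It can be beaten linearly if and only if its multiplier is not piecewise constant, and one algorithm beats all such environments (Theorem 3). Without a known bound on $B$, gains arbitrarily close to linear remain possible, but linear gains do not (Theorem 4).

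**Table 1.** Dependence on $B$, $K$ and the multiplier, which makes $N$ moves of size $\Delta$ (Section 3). The earlier bounds make weaker assumptions on how the variation is spread; see Remark 1.

| Algorithm | Model-free? | Regret | Violation |
|---|---|---|---|
| Wei et al. (2023), Algorithm 1 | yes | $\tilde O(B^{1/3}K^{4/5})$ | 0 |
| Wei et al. (2023), Algorithm 3 | yes | $\tilde O(B^{1/4}K^{3/4})$ | 0 |
| Theorem 1 with Q-learning | yes | $\tilde O(B^{1/5}K^{4/5})-\Omega(N\Delta^2K/B)$ | 0 |
| Theorem 1 with an optimistic linear program (LP) | no | $\tilde O(B^{1/3}K^{2/3})-\Omega(N\Delta^2K/B)$ | 0 |

## 2 RELATED WORK

**Non-stationary MDPs and CMDPs.** Without constraints, the minimax dynamic regret has order $B^{1/3}K^{2/3}$ (Mao et al., 2021; Wei and Luo, 2021). This remains true for bandits whose drift is evenly spread (Krishnamurthy and Gopalan, 2021). Ding and Lavaei (2022) and Wei et al. (2023) study CMDPs under the two measures used here, and treat the per-episode optimum as the target to approach. Stradi et al. (2024) forbid cancellation of violations, which rules out the effect we study.

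**Stronger benchmarks.** No learner can compete with all strategies that are feasible only in total (Mannor et al., 2009; Immorlica et al., 2022), even under a small variation budget (Liu et al., 2022). The closest positive results are those of Braverman et al. (2025, 2026). They compete with strategies whose spending is near uniform, at an additive cost that grows with the permitted deviation. Such bounds can certify a gain when the multiplier oscillates many times. On a fixed slowly varying environment, however, the cost becomes linear in $K$ before the comparator gains a linear amount. Our guarantee has no such cost.

**Arbitrage.** Continuous prices of finite variation admit arbitrage in frictionless markets (Harrison et al., 1984; see Vovk, 2008, for a probability-free treatment). We borrow from this literature the idea of holding a position proportional to the price change. In a CMDP, the price must be learned, only a bounded amount can be traded per episode, and trading can become costly while a position is open. Gaining over a baseline at almost no risk is also the theme of Kapralov and Panigrahy (2011) in online prediction.

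## 3 PROBLEM FORMULATION

We use the tabular model of Wei et al. (2023), with $S$ states, $A$ actions, horizon $H$, a fixed initial distribution and a threshold $\rho\in[0,H]$. Episode $k\in[K]$ has rewards $r_{k,h}\in[0,1]$, utilities $g_{k,h}\in[0,1]$ and kernels $\mathbb P_{k,h}$. These are fixed in advance, and the learner sees only its own trajectories. Policies may randomize.

Let $V_k^\pi$ and $W_k^\pi$ be the expected total reward and utility of policy $\pi$ in episode $k$. Let $R_k$ and $G_k$ be the totals that the learner actually collects. Define
$$v_k(y)=\max\{V_k^\pi: W_k^\pi\ge\rho+y\}.$$
This is the value of an LP over occupancy measures, so it is concave, nonincreasing and piecewise linear in $y$. Regret and violation are
$$\mathcal R(K)=\mathbb E\sum_{k\le K}\big(v_k(0)-R_k\big),\qquad \mathcal V(t)=\mathbb E\sum_{k\le t}(\rho-G_k).$$
Zero violation means $\mathcal V(K)\le0$.

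**Assumption 1 (Slater's condition).** For some $\delta>0$ and every $k$, $\max_\pi W_k^\pi\ge\rho+\delta$.

**Assumption 2 (Evenly spread variation).** For some $B\ge1$ and every $k<K$,
$$\sum_{h}\Big(\|r_{k,h}-r_{k+1,h}\|_\infty+\|g_{k,h}-g_{k+1,h}\|_\infty+\max_{x,a}\|(\mathbb P_{k,h}-\mathbb P_{k+1,h})(\cdot|x,a)\|_1\Big)\le\sigma:=\frac BK .$$

The sum of the left side over $k$ is the *total variation*. We write $\mathcal I(B)$ for the class of instances satisfying both assumptions. The learner knows $\delta$ and $B$. Put $\Lambda=2H/\delta\ge2$.

**Multipliers.** A *multiplier* of episode $k$ is a number $\lambda_k\ge0$ such that
$$V_k^\pi+\lambda_k(W_k^\pi-\rho)\le v_k(0)\quad\text{for all }\pi. \tag{1}$$
Equivalently, $-\lambda_k$ is a supergradient of $v_k$ at $0$. Multipliers exist and are at most $H/\delta$.

Episode $k$ is *$w$-regular* if $v_k$ is affine on $[-w,w]$. Its multiplier is then unique. Every episode is $w$-regular for some $w>0$, unless $0$ is exactly a breakpoint of $v_k$.

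For $\Delta\ne0$, let $N(w,\Delta)$ be the largest number of disjoint intervals $[k,l]$ that consist of $w$-regular episodes and satisfy $(\lambda_l-\lambda_k)/\Delta\ge1$.

**Lemma 1.** On $y\le\delta/2$, the supergradients of $v_k$ lie in $[-\Lambda,0]$ and $|v_k(y)-v_l(y)|\le2\Lambda H\sigma|k-l|$.

## 4 ALGORITHM

Divide the episodes into frames of length $5n$, of which $M=\lfloor K/(5n)\rfloor$ are complete. A subscript $(m)$ refers to the first episode of frame $m$. Put
$$\eta=100H\sigma n,\qquad \epsilon=2\Lambda\eta .$$
Call $n$ *admissible* if $\sigma n^2\ge1$ and $\eta\le\delta/20$. In that case $\eta n\ge H$ and $n\le 1/(2000\sigma)\le K/2000$. By Lemma 1, $v_k(y)$ changes by at most $\epsilon/(100n)$ per episode, and hence by at most $\epsilon$ over $5n$ episodes.

A *base learner* $\mathsf L(y)$ aims at the threshold $\rho+y$, where $|y|\le\delta/2$. Each copy starts afresh and uses only its own observations. It plays at most $4n$ episodes of one frame $m$, either consecutively or at every third episode.

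**Definition 1.** The base learner is *$n$-accurate* if, given the history at its start, with probability at least $1-K^{-3}$ every initial segment $I$ of a copy's episodes satisfies
$$\Big|\sum_{k\in I}\big(R_k-v_{(m)}(y)\big)\Big|\le\epsilon n,\qquad \sum_{k\in I}(G_k-\rho-y)\ge-\eta n. \tag{2}$$

Standard methods meet this requirement.

**Lemma 2.** In each case below, there are an admissible $n$ and an $n$-accurate base learner.

1. If $K/B\ge\tilde\Omega(H^5S^2A/\delta^3)$, an optimistic LP gives $\epsilon=\tilde O\big(\delta^{-1}H^{8/3}(S^2A)^{1/3}\sigma^{1/3}\big)$.
2. If $K/B\ge\tilde\Omega(H^{11}S^2A^2/\delta^5)$, primal-dual Q-learning with $O(HSA)$ memory gives $\epsilon=\tilde O\big(\delta^{-1}H^{16/5}(SA)^{2/5}\sigma^{1/5}\big)$.

The master treats the multiplier as the price of utility. Running $\mathsf L(w)$ for $n$ episodes buys one lot of $wn$ units, and running $\mathsf L(-w)$ sells one. Suppose it buys a lot whenever the price rises by one tick and sells a lot whenever the price falls by one. On reaching $q$ lots, it has an unrealized profit of order $q^2$. Selling the stock takes $q$ frames, and Assumption 2 limits the loss during those frames to order $q^2$ as well. We choose the tick so that the profit has the larger constant.

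---

**Algorithm 1: Threshold Trading**

**Input:** $w\in(0,\delta/2]$ and $\Delta\neq0$. Set $d=\operatorname{sign}\Delta$ and $J=\lfloor w|\Delta|/(20\epsilon)\rfloor$.

In each frame $m$, perform three stages.

1. **Probe.** Play copies of $\mathsf L(w),\mathsf L(0),\mathsf L(-w)$ in this order, for up to $n$ rounds of three episodes. Denote their rewards in round $i$ by $R_i^+,R_i^0,R_i^-$. If $\sum_{i\le t}(2R_i^0-R_i^+-R_i^-)>4\epsilon n$ after some round $t$, stop probing and call the frame *closed*. Otherwise call it *open* and set
$$\hat p_m=\frac1{2n}\sum_{i\le n}(R_i^--R_i^+),\qquad j_m=\Big\lfloor \frac{\hat p_m}{4\epsilon}\Big\rfloor .$$
2. **Trade.** Play a copy of $\mathsf L(u_mw)$ for $n$ episodes, with $u_m\in\{-1,0,1\}$ chosen below.
3. **Repay.** Play a copy of $\mathsf L(10\eta)$ for the rest of the frame.

Trades are grouped into *runs*. Outside runs, $u_m=0$ and the stock is $q_m=0$.

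- A run starts at an open frame $b\le M-J$ whenever none is in progress. This is its first *building* frame, and $q_b=u_b=0$.
- After a building frame $m-1$, frame $m$ is also building if it is open, $m\le M-J$ and $q_{m-1}<J$. In that case
$$q_m=\big(q_{m-1}+d\operatorname{sign}(j_m-j_{m-1})\big)^+,\qquad u_m=d(q_m-q_{m-1}).$$
- The last building frame $e$ is followed by $q_e$ *unwinding* frames, each with $u_m=-d$ and $q_m=q_{m-1}-1$. The run then ends. It is *full* if $q_e=J$.

---

Every run ends by frame $M$. The master stores $O(1)$ numbers besides at most three copies of the base learner.

## 5 RESULTS

**Theorem 1.** Let $n$ be admissible and let the base learner be $n$-accurate. On every instance in $\mathcal I(B)$, Algorithm 1 satisfies
$$\mathcal R(K)\le23\epsilon K-c\,\frac{\delta w^2}{H^2}\,\Delta^2N(w,\Delta)\,\frac KB,\qquad \mathcal V(K)\le0,$$
where $c>0$ is an absolute constant. If $\Delta>0$, then $\mathcal V(t)\le0$ for all $10n\le t\le K$.

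Lemma 2 now gives the last two rows of Table 1. The theorem does not assume that any episode is regular, since regularity only affects the gain. The two parameters can be removed at logarithmic cost.

**Corollary 1.** Draw $i,i'\ge1$ independently, each taking the value $z$ with probability $6/(\pi^2z^2)$. Run Algorithm 1 with inputs $\delta2^{-i}$ and $\pm(H/\delta)2^{-i'}$, using a uniform sign. Then $\mathcal V(K)\le0$. Moreover, for an absolute $c'>0$ and all $0<w\le\delta/2$ and $0<|\Delta|\le H/\delta$,
$$\mathcal R(K)\le23\epsilon K-\frac{c'\,\delta w^2\Delta^2N(w,\Delta)}{H^2\log^2(2\delta/w)\,\log^2(2H/(\delta|\Delta|))}\cdot\frac KB .$$

*Proof.* Decreasing $w$ or $|\Delta|$ cannot decrease $N$. Round both down to the grid, losing at most a factor of two in each, and average Theorem 1 over the draw. ∎

We now prove Theorem 1, deferring three lemmas to Appendix B. At most $K$ copies are ever played, so (2) holds for all of them with probability at least $1-K^{-2}$. Call this event $\mathcal E$.

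### 5.1 Dynamic Regret

Define the price and the curvature of episode $k$ by
$$p_k=\tfrac12\big(v_k(-w)-v_k(w)\big),\qquad \kappa_k=2v_k(0)-v_k(w)-v_k(-w)\ge0.$$
A $w$-regular episode has $p_k=w\lambda_k$ and $\kappa_k=0$. The gain from trading in frame $m$ is
$$T_m=n\big(v_{(m)}(u_mw)-v_{(m)}(0)\big).$$

**Lemma 3.** On $\mathcal E$, the following hold.

1. If frame $m$ completes $t$ probing rounds, then $t\kappa_{(m)}\le10\epsilon n$.
2. A complete frame with $\kappa_{(m)}=0$ is open.
3. Consecutive open frames satisfy $|j_m-j_{m-1}|\le1$.
4. If frame $m$ is open, then for $u\in\{-1,0,1\}$ and $i\ge0$,
$$v_{(m+i)}(uw)-v_{(m+i)}(0)\ge-\epsilon\,(4uj_m+9+2i).$$

**Lemma 4.** On $\mathcal E$, a run of $L$ frames with last building frame $e$ satisfies $\sum_{m\in\text{run}}T_m\ge\epsilon n(q_e^2-11L)$.

**Lemma 5.** On $\mathcal E$, if $J\ge1$, there are at least $N(w,\Delta)$ full runs.

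Let $y_k$ be the offset of the copy playing episode $k$. For $k$ in frame $m$,
$$v_k(0)-R_k=\big[v_k(0)-v_{(m)}(0)\big]+\big[v_{(m)}(0)-v_{(m)}(y_k)\big]+\big[v_{(m)}(y_k)-R_k\big].$$
Sum over the frame, on $\mathcal E$.

- The first bracket contributes at most $5\epsilon n$.
- The third contributes at most $5\epsilon n$, because there are five copies.
- The second contributes at most $10\epsilon n$ in the probe, exactly $-T_m$ in the trade, and at most $4n\cdot10\eta\Lambda=20\epsilon n$ in the repayment. An unfinished probing round in the last frame adds at most $H\le\epsilon n$.

Write $N=N(w,\Delta)$. Lemmas 4 and 5 give
$$\sum_{k\le K}\big(v_k(0)-R_k\big)\le52\epsilon n(M+1)-NJ^2\epsilon n\le21\epsilon K-NJ^2\epsilon n .$$

If $J\ge1$, then $J^2\epsilon n\ge w^2\Delta^2n/(1600\epsilon)$. If $J=0$, then $w|\Delta|<20\epsilon$. Each interval counted by $N$ has length at least $100nw|\Delta|/\epsilon$, so in this case $Nw^2\Delta^2n/(1600\epsilon)\le\epsilon K$.

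The complement of $\mathcal E$ adds at most $2H/K\le\epsilon K$ to the expectation. In both cases,
$$\mathcal R(K)\le23\epsilon K-\frac{Nw^2\Delta^2n}{1600\,\epsilon}.$$
Since $n/\epsilon=\delta/(400H^2\sigma)$, this is the claimed bound.

### 5.2 Constraint Violation

Fix a time $t$ by which exactly $m\ge2$ frames are complete, and consider $\sum_{k\le t}y_k$.

- The probing offsets have a nonnegative sum, because $+w$ is played first.
- The repayment offsets sum to at least $10\eta nm$.
- The trading offsets sum to $dwn$ times a number between two consecutive stocks. This is zero at $t=K$, and it is always nonnegative when $d=1$.

Suppose that $t=K$ or $d=1$. On $\mathcal E$, inequality (2) gives
$$\sum_{k\le t}(G_k-\rho)\ge10\eta nm-5\eta n(m+1)\ge5\eta n\ge5H.$$
Hence $\mathcal V(t)\le-5H(1-K^{-2})+H/K\le0$. This proves Theorem 1. ∎

## 6 LOWER BOUNDS

For $\bar R\ge0$, call a learner *$\bar R$-safe* on a class if $\mathcal R(K)\le\bar R$ and $\mathcal V(K)\le0$ throughout that class. The next theorem holds even if the learner is shown each episode's model before playing it.

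**Theorem 2.** Fix an instance with Slater margin $2\delta$ and positive multipliers $\lambda_1,\dots,\lambda_K$. Put $D=\sum_{k<K}|\lambda_{k+1}-\lambda_k|/\lambda_k$. The following bounds hold on this instance.

1. If the instance is in $\mathcal I(B)$ and the learner is $\bar R$-safe on $\mathcal I(B)$, then for every $s\in(0,1]$,
$$\mathcal R(K)\ge-\Big(\bar R+\frac{H^3s^2}{4\delta}\cdot\frac KB\Big)\big(e^{D/s}-1\big).$$
2. If in addition $(1\pm s)\lambda_k$ are multipliers for every $k$, then $\mathcal R(K)\ge-\bar R(e^{D/s}-1)$.
3. Suppose instead that the instance has total variation at most $B$, and that the learner is $\bar R$-safe on all instances with Slater margin $\delta$ and total variation at most $B+H$. Then $\mathcal R(K)\ge-\bar R(e^D-1)$.

For bounded $D$ and fixed $s$, parts 2 and 3 limit the gain to a constant multiple of the worst-case regret. Thus a learner with sublinear worst-case regret cannot gain linearly under persistent degeneracy, or when the environment may jump.

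**Matching orders.** In part 1, suppose that all episodes are $w$-regular and that $\lambda_k$ is monotone in $[\lambda_0,2\lambda_0]$. Let $\Delta=\lambda_K-\lambda_1\ne0$. Taking $s=|\Delta|/\lambda_0\ge D$ gives
$$\mathcal R(K)\ge-2\bar R-\frac{H^3}{2\delta\lambda_0^2}\,\Delta^2\frac KB .$$
Now fix $H,S,A,\delta,w,\lambda_0$, and let $\bar R=23\epsilon K$ with $\epsilon$ from Lemma 2(1). Together with Theorem 1, this shows that on **each** such instance the smallest regret of an $\bar R$-safe learner is
$$-\Theta(\Delta^2K/B)\pm\tilde O(B^{1/3}K^{2/3}).$$

**Dependence on $w$ and $N$.** This is also sharp. Take $H=S=1$, $\rho=1/2$, $\delta=1/8$ and $w\le1/16$. Use three actions with (reward, utility) equal to
$$\big(\tfrac12+w\lambda_k,\ \tfrac12-w\big),\qquad\big(\tfrac12-w\lambda_k,\ \tfrac12+w\big),\qquad\big(0,\tfrac34\big),$$
where $\lambda_k\in[1,2]$. Then $v_k(y)=\frac12-\lambda_ky$ on $[-w,w]$.

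For $\sigma/w\le\Delta\le1$, put $L=\lceil w\Delta/\sigma\rceil$ and take $N<K/(2L)$. Let $\lambda_k$ make $N$ linear excursions from $1$ to $1+\Delta$ and back, with $L$ steps each way, and then stay at $1$. This instance lies in $\mathcal I(B)$ and has $N(w,\Delta)\ge N$.

Every action satisfies $R_k-v_k(0)+G_k-\rho\le w(\lambda_k-1)$. Summing shows that any learner with zero violation gains at most $Nw\Delta L\le2Nw^2\Delta^2K/B$.

## 7 FIXED ENVIRONMENTS AND UNKNOWN VARIATION BUDGETS

A *path* is a family of CMDPs $(\mathcal M(\tau))_{\tau\in[0,1]}$ with Slater margin $2\delta$ that is $B$-Lipschitz in the distance of Assumption 2. With $K$ episodes, episode $k$ uses $\mathcal M(k/K)$.

A path is *tame* if there is a finite set $E\subset[0,1]$ with two properties:

- on each compact interval avoiding $E$, all models are $w$-regular for a common $w>0$;
- off $E$, the multiplier $\lambda(\tau)$ is bounded below by a positive constant.

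The second condition excludes slack constraints, under which utility can be saved for free. A learner is *$B$-consistent* if it is $o(K)$-safe on $\mathcal I(B)$ for all large $K$.

**Theorem 3.** Consider a tame path.

1. If $\lambda$ is non-constant on some component of $[0,1]\setminus E$, then the $B$-consistent learner of Corollary 1 has $\limsup_K\mathcal R(K)/K<0$. This holds with either base learner.
2. Otherwise, every $B$-consistent learner has $\mathcal R(K)/K\to0$.

In unconstrained problems, not knowing $B$ costs only logarithmic factors in the dependence on $B$ and $K$ (Wei and Luo, 2021). Here it costs a linear amount of reward.

**Theorem 4.**

1. A learner that is $B$-consistent for every $B$ has $\mathcal R(K)/K\to0$ on every tame path whose multiplier has finite variation.
2. Let $\omega(K)\to\infty$ with $1\le\omega(K)\le K^{1/5}$. Some learner is $B$-consistent for every $B$ and has $\mathcal R(K)\le-\Omega(K/\omega(K))$ on every path covered by Theorem 3(1).

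Theorems 2–4 are proved in Appendices C and D.

## 8 CONCLUSION

Under evenly spread drift, a learner can exceed the per-episode optimum by a linear amount while keeping zero violation and $\tilde O(B^{1/3}K^{2/3})$ worst-case regret. The attainable gain is quadratic in the movement of the multiplier. Our constants are conservative, and the upper and lower bounds do not match in $H$ and $\delta$. The algorithm also relies on the linear pieces of $v_k$. Determining the gain when $v_k$ is curved, as it can be in linear CMDPs with infinitely many states, remains open.

## A AUXILIARY LEMMAS

We use the simulation identity. For one policy and two models,
$$V'-V=\sum_h\mathbb E\big[(r'_h-r_h)(x_h,a_h)+(\mathbb P'_h-\mathbb P_h)V'_{h+1}(x_h,a_h)\big], \tag{3}$$
where the expectation is taken in the unprimed model. In particular, $|V_k^\pi-V_l^\pi|$ and $|W_k^\pi-W_l^\pi|$ are at most $H\sigma|k-l|$.

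**Proof of Lemma 1.** If $-\lambda$ is a supergradient at $y\le\delta/2$, then $\lambda\ge0$ and $0\le v_k(\delta)\le H-\lambda\delta/2$. Thus $\lambda\le\Lambda$.

Put $z=H\sigma|k-l|$. Playing an optimal policy for $v_k(y)$ in episode $l$ shows that $v_l(y-z)\ge v_k(y)-z$. Hence $v_l(y)\ge v_k(y)-(1+\Lambda)z$. Exchange $k$ and $l$ to finish. ∎

For Lemma 2, let $f$ be the first episode of the frame, and put $\xi=5\sigma n$ and $\theta=H\sigma n^2$. The tolerances in (2) are $\eta n=100\theta$ and $\epsilon n=200\Lambda\theta$. We treat the initial distribution as a transition at a dummy step $h=0$ with no reward or utility. In each part, the hypothesis on $K/B$ makes the chosen $n$ admissible.

**Proof of Lemma 2(1).** We adapt OptCMDP (Efroni et al., 2020). The copy keeps visit counts $N_h(x,a)$ and empirical means $\hat r,\hat g,\hat{\mathbb P}$. At unvisited pairs, $\hat r=\hat g=1$ and $\hat{\mathbb P}$ is arbitrary. With $\iota=4\log(2SAHK)$, let
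$$\beta_h(x,a)=\min\Big\{2,\sqrt{4S\iota/N_h(x,a)}\Big\}.$$
The copy maximizes the $\hat r$-value over policies and kernels $\mathbb P'$ with $\|\mathbb P'_h-\hat{\mathbb P}_h\|_1\le\beta_h$ at each pair, subject to the $\hat g$-value being at least $\rho+y-H\xi$. This is an LP in state-action-state occupancies. If it is infeasible, the copy plays arbitrarily.

Let $\bar{\mathbb P}$ average the true kernels over past visits, and let it equal $\mathbb P_f$ at unvisited pairs. Apply Azuma's inequality to each of the $2^S$ sign vectors, each pair and each count. With probability at least $1-K^{-3}/2$, we get $\|\hat{\mathbb P}_h-\bar{\mathbb P}_h\|_1\le\beta_h$ throughout.

Let $\xi_h$ be the variation at step $h$ within the frame, so that $\sum_h\xi_h\le\xi$. At visited pairs, $\hat r,\hat g,\bar{\mathbb P}$ are within $\xi_h$ of their counterparts in any episode of the frame. By (3), the optimal policy for $v_f(y)$ together with $\bar{\mathbb P}$ is feasible and has objective at least $v_f(y)-H\xi$.

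Apply (3) again to the chosen pair $(\pi_k,\mathbb P')$, taking expectations in episode $k$. With $e_k=2H\xi+2H\,\mathbb E_k\sum_h\beta_h(x_h,a_h)$, we obtain
$$V_k^{\pi_k}\ge v_f(y)-e_k,\qquad W_k^{\pi_k}\ge\rho+y-e_k .$$
The second inequality gives $W_f^{\pi_k}\ge\rho+y-e_k-H\xi$. Lemma 1 then yields $V_k^{\pi_k}\le v_f(y)+\Lambda(e_k+2H\xi)$.

Over at most $4n$ episodes, the realized radii $\beta_h$ sum to $O(HS\sqrt{An\iota})$. Azuma's inequality therefore gives
$$\sum_k(e_k+2H\xi)\le80\theta+O(H^2S\sqrt{An\iota}).$$
It also bounds the differences between realized and expected reward and utility, on all prefixes, by $O(H\sqrt{n\iota})$. These further bounds fail with total probability at most $K^{-3}/2$.

Take $n=\lceil C(H^2S^2A\iota)^{1/3}\sigma^{-2/3}\rceil$ with $C$ a large constant. The statistical terms then total at most $20\theta$, which proves (2). ∎

**Proof of Lemma 2(2).** Wei and Luo (2021, Assumption 1 and its verification for Q-UCB) prove the following for the Q-learning algorithm of Jin et al. (2018). Consider a fixed sequence of MDPs with total variation $\zeta$, and let $C(t)=\tilde O(\sqrt{H^5SAt}+H^3SA)$. Provided $O(H^2\zeta)\le C(t)/t$, with high probability the first $t$ episodes earn at least $t$ times the smallest optimal value, minus $C(t)+O(H^2\zeta t)$. When $t\le\ell$ and $\zeta\le1/\ell$, this shortfall is $\tilde O(\sqrt{H^5SA\ell})$, since it is also at most $H\ell$.

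Divide the copy's episodes into blocks of length $\ell=\lceil\sqrt n\rceil$. Each block has variation at most $3\sigma\ell\le1/\ell$. In block $i$, run a fresh Q-UCB on the reward $(r+\mu_ig)/(1+\mu_i)$. Let $z_i$ be the block's sum of $G_k-\rho-y$, and set
$$\mu_1=0,\qquad \mu_{i+1}=\operatorname{Proj}_{[0,2\Lambda]}\Big(\mu_i-\frac{\Lambda z_i}{H\ell n^{1/4}}\Big).$$

Fix a prefix, truncating its last block. Let $x=\sum(R_k-v_f(y))$ and $z=\sum_i z_i$. The optimal value in each episode of block $i$ is at least $(v_f(y)+\mu_i(\rho+y))/(1+\mu_i)-H\xi$. Since $1+2\Lambda\le5\Lambda/2$,
$$x+\sum_i\mu_iz_i\ge-50\Lambda\theta-\tilde O\big(\Lambda\sqrt{H^5SA}\,n^{3/4}\big).$$
The regret bound for online gradient descent (Zinkevich, 2003) gives $\sum_i(\mu_i-\mu)z_i\le O(\Lambda Hn^{3/4})$ for all $\mu\in[0,2\Lambda]$.

Choose $n=\tilde\Theta((H^3SA)^{2/5}\sigma^{-4/5})$ so that these two error terms total at most $\Lambda\theta$. Taking $\mu=0$ and $\mu=2\Lambda$ gives
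$$x\ge-51\Lambda\theta,\qquad x+2\Lambda z\ge-51\Lambda\theta .$$
Let $-\lambda\in[-\Lambda,0]$ be a supergradient of $v_f$ at $y$. The supergradient inequality, the drift bound and Azuma's inequality give
$$x+\lambda z\le(1+\Lambda)20\theta+\Lambda\theta\le31\Lambda\theta.$$
Subtracting yields $z\ge-82\theta$, and then $x\le113\Lambda\theta$. This proves (2). ∎

## B PROOFS OF THE TECHNICAL LEMMAS

**Proof of Lemma 3.** By (2), the probe statistic after $t$ rounds is within $4\epsilon n$ of $t\kappa_{(m)}$. This proves part 2. If round $t$ is played, the test did not stop after round $t-1$, so $(t-1)\kappa_{(m)}\le8\epsilon n$. Since $\kappa_{(m)}\le2H\le2\epsilon n$, part 1 follows.

In an open frame, $\kappa_{(m)}\le8\epsilon$ and $|\hat p_m-p_{(m)}|\le\epsilon$. Estimates in consecutive open frames thus differ by at most $3\epsilon$, which proves part 3. Also $|4\epsilon j_m-p_{(m)}|\le5\epsilon$, and so
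$$v_{(m)}(uw)-v_{(m)}(0)=-up_{(m)}-\tfrac12|u|\kappa_{(m)}\ge-4\epsilon uj_m-9\epsilon.$$
Each of the two values on the left changes by at most $i\epsilon$ over $i$ frames. This proves part 4. ∎

**Proof of Lemma 4.** Let the building frames be $b,\dots,e$. Put $q=q_e$ and $z_m=d(j_m-j_{m-1})$. Apply Lemma 3(4) with $i=0$ in each building frame after $b$. For the unwinding frames, apply it at frame $e$ with $i=1,\dots,q$. This gives
$$\frac1{\epsilon n}\sum_{m\in\text{run}}T_m\ge4\Big(dqj_e-\sum_{m=b+1}^eu_mj_m\Big)-9(e-b+q)-q(q+1).$$
Since $q_b=0$ and $u_m=d(q_m-q_{m-1})$, summation by parts shows that the expression in large parentheses equals $\sum_{m=b+1}^eq_{m-1}z_m$.

By Lemma 3(3), $|z_m|\le1$ and $q_m=(q_{m-1}+z_m)^+$. Hence $q_m^2\le q_{m-1}^2+2q_{m-1}z_m+1$. Summing gives
$$\sum_{m=b+1}^eq_{m-1}z_m\ge\tfrac12\big(q^2-(e-b)\big).$$
The right side of the first display is therefore at least $q^2-11(e-b)-10q\ge q^2-11L$. ∎

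**Proof of Lemma 5.** Let $[k,l]$ be one of the intervals counted by $N(w,\Delta)$, so that $d(p_l-p_k)\ge20J\epsilon$. Let $m_1,\dots,m_2$ be the frames whose first episodes lie in $[k,l]$. The price changes by at most $\epsilon$ over $5n$ episodes. Therefore such frames exist, and
$$d\big(p_{(m_2)}-p_{(m_1)}\big)\ge(20J-2)\epsilon,\qquad m_2-m_1\ge20J-2.$$
It suffices to find a full run with $e\in[m_1,m_2]$, because these ranges of frames are disjoint for different intervals. Suppose there is none.

Put $m'=m_1+J$ and $m''=m_2-J-1$. Then $m'\le m''\le M-J$, and frames $m_1,\dots,m''$ are open by Lemma 3(2).

No run can have $e\in[m_1,m''-1]$, since frame $e+1$ would meet all the conditions for building. A run with $e<m_1$ ends before frame $m'$. Hence $m',\dots,m''$ are building frames of one run, and
$$q_{m''}\ge d(j_{m''}-j_{m'})\ge\frac{(20J-2)-(2J+1)-10}{4}\ge J.$$
Here $2J+1$ accounts for the omitted frames, and $10$ for the estimation and rounding errors at the two ends. That run is therefore full with $e=m''$, a contradiction. ∎

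## C PROOF OF THEOREM 2

On the given instance, define
$$X_t=\mathbb E\sum_{k\le t}(R_k-v_k(0)),\qquad Y_t=\mathbb E\sum_{k\le t}(G_k-\rho),\qquad Z_t=X_t+\lambda_tY_t .$$
By (1),
$$Z_1\le0,\qquad Z_{t+1}\le Z_t+|\lambda_{t+1}-\lambda_t|\,|Y_t|. \tag{4}$$
The main step is to show that a safe learner cannot hold a large surplus or deficit $Y_t$ before it has made a profit. Precisely, for $t<K$,
$$s\lambda_t|Y_t|\le Z_t+F, \tag{5}$$
where $F=\bar R+H^3s^2/(4\delta\sigma)$ in part 1, and $F=\bar R$ in parts 2 and 3. In part 3 we take $s=1$.

**Two modifications of episode $t$.** Let $\alpha\in[0,1]$.

- Replacing $r_t$ by $(1-\alpha)r_t$ makes $(1-\alpha)\lambda_t$ a multiplier.
- Replacing $g_t$ by $(g_t+\alpha\rho/H)/(1+\alpha)$ divides every $W_t^\pi-\rho$ by $1+\alpha$. This makes $(1+\alpha)\lambda_t$ a multiplier.

Both modifications keep rewards and utilities in $[0,1]$ and keep a Slater margin of at least $\delta$. Both are $H$-Lipschitz in $\alpha$ in the distance of Assumption 2.

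**Proof of (5).** Choose one of the two modifications, and let $\mu=(1\mp s)\lambda_t$ accordingly. Form a new instance by keeping the first $t$ episodes and using that modification with parameter $\alpha_i\in[0,s]$ in episode $t+i$. Primes refer to this instance.

The learner behaves identically up to time $t$. By (1), episode $t+i$ adds at most $H\lambda_t(s-\alpha_i)$ to $X'+\mu Y'$. If the new instance belongs to the class on which the learner is safe, then $X'_K\ge-\bar R$ and $Y'_K\ge0$. Thus
$$-\bar R\le X'_K+\mu Y'_K\le Z_t\mp s\lambda_tY_t+H\lambda_t\sum_i(s-\alpha_i). \tag{6}$$

- For part 1, take $\alpha_i=\min\{s,i\sigma/H\}$. The new instance is in $\mathcal I(B)$. Moreover, $\sum_i(s-\alpha_i)\le Hs^2/(2\sigma)$ and $\lambda_t\le H/(2\delta)$.
- For part 2, repeat episode $t$ unchanged. Since $\mu$ is itself a multiplier, (6) holds without its last term.
- For part 3, take $\alpha_i=s=1$. This adds at most $H$ to the total variation, and the last term vanishes.

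Using both signs proves (5).

**Conclusion.** Combining (4) and (5),
$$Z_{t+1}+F\le(Z_t+F)\Big(1+\frac{|\lambda_{t+1}-\lambda_t|}{s\lambda_t}\Big).$$
Therefore $Z_K\le F(e^{D/s}-1)$. Since $Y_K\ge0$, we have $-\mathcal R(K)=X_K\le Z_K$. ∎

## D PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3.** For part 1, choose an interval $[\tau_1,\tau_2]$ avoiding $E$ with $\lambda(\tau_1)\ne\lambda(\tau_2)$. On it the path is $w$-regular for some $w\le\delta/2$, and $\lambda=p/w$ is continuous by Lemma 1. Put $\Delta=(\lambda(\tau_2)-\lambda(\tau_1))/2$. Then $N(w,\Delta)\ge1$ for all large $K$. Since $\epsilon\to0$, Corollary 1 gives both consistency and the linear gain.

For part 2, assign to each point of $E$ the value of $\lambda$ on an adjacent component. This value is a multiplier there, because (1) passes to limits. The resulting sequence $\lambda_k$ is bounded away from zero and changes at most $|E|$ times.

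By (4), $Z_1\le0$ and $Z_t$ does not increase between changes. Suppose $Z_t\le o(K)$ just before a change. Then (5) gives $\limsup_K|Y_t|/K\le O(s)$ for every fixed $s\in(0,1]$. Hence $Y_t=o(K)$, and (4) gives $Z_{t+1}\le o(K)$.

Induction over the changes yields $-\mathcal R(K)\le Z_K\le o(K)$. Consistency supplies the matching upper bound on $\mathcal R(K)$. ∎

**Proof of Theorem 4.** For part 1, use one-sided limits of $\lambda$ as multipliers at the points of $E$. Then $D$ is bounded by a constant $D_0$ for all $K$. The instances generated by the path lie in $\mathcal I(B')$ for every $B'\ge B$. Theorem 2(1) with $s=1$ gives
$$\liminf_K\frac{\mathcal R(K)}K\ge-\frac{H^3(e^{D_0}-1)}{4\delta B'}.$$
Let $B'\to\infty$, and use consistency for the upper bound.

For part 2, run the learner of Corollary 1 with the optimistic LP and budget $\omega(K)$. For each fixed $B$, we have $\mathcal I(B)\subseteq\mathcal I(\omega(K))$ for all large $K$. The positive term in the regret bound is $\tilde O(\omega(K)^{1/3}K^{2/3})=o(K/\omega(K))$. The gain is $\Omega(K/\omega(K))$ by the argument for Theorem 3(1). ∎
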